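# Direct three-block ADMM converges for max-flow on graphs, but can cycle for the many-label Potts model

Claude

*Autonomous unpublished manuscript*

**Abstract** The continuous max-flow algorithms for image segmentation are direct extensions of the alternating direction method of multipliers (ADMM) to three blocks. They use no correction step, and the known convergence conditions do not apply to them. We prove that the source–sink (two-label) algorithm converges on every finite graph, for every penalty and starting point, with an ergodic $O(1/N)$ rate. On an $r$-dimensional grid, the same holds when the flow subproblem is replaced by one projected gradient step of size at most $1/(3r)$; this includes isotropic total variation for $r\le4$. No larger step works on all such grids. The proof rests on a maximum principle, and the iteration can cycle if the flow set is an arbitrary polytope. For the Potts algorithm the answer is negative. With sufficiently many labels and a suitable starting point, it cycles on an image of two pixels, both with the exact flow step and with any gradient step size in $(0,2/3)$.

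**Keywords** Convex programming · Direct extension of ADMM · Continuous max-flow · Potts model · Maximum principle

**Mathematics Subject Classification** 90C25 · 65K05 · 68U10

## 1 Introduction

Consider the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$

One can minimize its augmented Lagrangian once in each block and then update the multiplier. Sequential minimization gives the direct extension of ADMM (D-ADMM), and simultaneous minimization gives its Jacobian counterpart (D-ALM). Both can diverge [5,6], so convergent methods add regularization or correction, as in the parallel algorithm of Xu and He [13].

That paper also records a gap between theory and practice. It names Potts-model segmentation as an application where uncorrected splitting works well, and D-ADMM is the fastest method in its experiments. We ask whether the uncorrected segmentation algorithms converge.

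Let $\Omega$ be a finite set of pixels, $D$ a matrix with rows indexed by $\Omega$, and $\mathcal P$ a nonempty compact convex set of flows. The max-flow model of Yuan, Bae and Tai [14], after discretization, is

$$\max\Big\{\sum_{x\in\Omega}p_s(x)\ \Big|\ Dp-p_s+p_t=0,\ p\in\mathcal P,\ p_s\le C_s,\ p_t\le C_t\Big\}.\tag{1.2}$$

In applications, $D$ is the divergence, that is, the incidence matrix of an oriented graph on $\Omega$. We speak of *graph capacities* if $\mathcal P$ is a product of intervals, one per edge. On a rectangular grid in $\mathbb Z^r$, we speak of *isotropic capacities* if $\mathcal P$ is a product of Euclidean balls, one for the forward edges of each pixel.

With penalty $\beta>0$, the algorithm of [14] is

$$\begin{cases}
p^{k+1}=\mathcal S(p^k,\ p_s^k-p_t^k+\lambda^k/\beta),\\
p_s^{k+1}=\min\{C_s,\ Dp^{k+1}+p_t^k+(1-\lambda^k)/\beta\},\\
p_t^{k+1}=\min\{C_t,\ p_s^{k+1}-Dp^{k+1}+\lambda^k/\beta\},\\
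\lambda^{k+1}=\lambda^k-\beta(Dp^{k+1}-p_s^{k+1}+p_t^{k+1}).
\end{cases}\tag{1.3}$$

The flow step $\mathcal S$ is either the *exact step* or the *gradient step*:

$$\mathcal S(p,z)\in\arg\min_{q\in\mathcal P}\|Dq-z\|\qquad\text{or}\qquad \mathcal S(p,z)=\mathrm{Proj}_{\mathcal P}\big(p+\tau D^T(z-Dp)\big),\quad\tau>0.$$

With the exact step, (1.3) is D-ADMM for (1.2).

For the Potts model with $n$ labels, Yuan, Bae, Tai and Boykov [15] maximize $\sum_xp_s(x)$ subject to $Dq_i-p_s+p_i=0$, $q_i\in\mathcal P$ and $p_i\le\rho_i$, for $i=1,\dots,n$. Their algorithm is

$$\begin{cases}
q_i^{k+1}=\mathcal S(q_i^k,\ p_s^k-p_i^k+u_i^k/\beta),\\
p_i^{k+1}=\min\{\rho_i,\ p_s^k-Dq_i^{k+1}+u_i^k/\beta\},\\
p_s^{k+1}=\frac1n\big[1/\beta+\sum_i(Dq_i^{k+1}+p_i^{k+1}-u_i^k/\beta)\big],\\
u_i^{k+1}=u_i^k-\beta(Dq_i^{k+1}-p_s^{k+1}+p_i^{k+1}).
\end{cases}\tag{1.4}$$

See [16] for applications of both algorithms.

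Standard convergence results for three-block ADMM require two orthogonal coefficient matrices [5], a strongly convex block [3,10], or a reduced multiplier step [8]. None of these conditions holds here. An identity matrix in the last block is not sufficient [12]. Sun, Tai and Yuan [11] noted the difficulty of proving convergence for these models and designed convergent preconditioned variants. To our knowledge, convergence of (1.3) and (1.4) themselves has remained open.

We prove that (1.3) converges in each of the following cases.

- **(A)** Graph capacities and the exact step.
- **(B)** Graph capacities and the gradient step, with $\tau\|D\|^2<4/3$ and $\tau\deg(x)\le1$ for all $x$.
- **(C)** Isotropic capacities, $r\le4$, and the gradient step with $\tau\le1/(3r)$.
- **(D)** Arbitrary $D$ and $\mathcal P$ such that $\beta\|D(p-q)\|_\infty\le2$ for all $p,q\in\mathcal P$, with either the exact step or $\tau\|D\|^2<4/3$.

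Cases (A)–(C) place no restriction on $\beta$ or on the size of the capacities. A grid has $\|D\|^2<4r$, so $\tau\le1/(3r)$ implies both conditions in (B). In contrast, we show that (1.4) can cycle when there are many labels.

Section 2 reformulates (1.3). Section 3 proves the maximum principle and two pixelwise inequalities, from which convergence follows in Sect. 4. Section 5 contains the counterexamples, and Sect. 6 concludes.

## 2 Preliminaries

Multiplying all flows and capacities by $\beta$ reduces both algorithms to $\beta=1$, which we assume in the proofs. We write $\Delta z^k=z^k-z^{k-1}$ and $z_+=\max\{z,0\}$. Products and inequalities of vectors are pixelwise.

### 2.1 A saddle-point characterization of (1.2)

For $\lambda\in[0,1]^\Omega$ and $p\in\mathcal P$, set

$$v(p)=C_t-C_s+Dp,\qquad \mathcal L(\lambda,p)=\sum_xC_s(x)+\langle\lambda,v(p)\rangle .$$

The function $E(\lambda)=\max_p\mathcal L(\lambda,p)$ is the relaxed cut energy. The function

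$$F(p)=\min_\lambda\mathcal L(\lambda,p)=\sum_x\min\{C_s,C_t+Dp\}(x)$$

is the best value in (1.2) for a given $p$. By convexity and compactness, $\mathcal L$ has a saddle point. Its saddle points are the pairs of a minimizer of $E$ and a maximizer of $F$.

### 2.2 A variational characterization of (1.3)

Introduce

$$\begin{gathered}a^k=C_s-p_s^k,\qquad b^k=C_t-p_t^k,\qquad y^k=a^k-b^k,\\ v^k=v(p^k),\qquad t^k=\lambda^{k-1}-v^k,\qquad d^k=2\lambda^k-\lambda^{k-1}.\end{gathered}$$

The last three lines of (1.3) become

$$a^{k+1}=(t^{k+1}+b^k-1)_+,\quad \lambda^{k+1}=(t^{k+1}-a^{k+1})_+,\quad b^{k+1}=(a^{k+1}-t^{k+1})_+ .\tag{2.1}$$

In particular,

$$\lambda^{k+1}-b^{k+1}=\min\{t^{k+1},1-b^k\}.\tag{2.2}$$

After two iterations from any starting point, we have $p\in\mathcal P$, $a,b\ge0$ and $0\le\lambda\le1$. We number the iterates so that this holds for all $k\ge0$.

Put $G=D^TD$ for the exact step and $G=I/\tau$ for the gradient step. In all of (A)–(D), there is $\kappa>0$ such that

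$$G-\tfrac34D^TD\succeq\kappa G.\tag{2.3}$$

**Lemma 1** *For $k\ge1$, we have $\lambda^kb^k=0$, $-1\le d^k\le2$, and*

$$v^k+y^k=-\Delta\lambda^k,\tag{2.4}$$

$$\langle \hat p-p^{k+1},\,G\Delta p^{k+1}-D^Td^k\rangle\ge0\qquad\forall\hat p\in\mathcal P,\tag{2.5}$$

$$a^{k+1}=(a^k+d^k-\Delta v^{k+1}-1)_+ .\tag{2.6}$$

*Proof* The first two claims follow from (2.1) and $0\le\lambda\le1$. Equation (2.4) is the multiplier update. It shows that the second argument of $\mathcal S$ is $Dp^k+d^k$, so (2.5) is the optimality condition of either flow step. It also gives $\lambda^k+b^k=a^k+v^k+d^k$, which turns the first formula of (2.1) into (2.6). □

Optimizing over $(p_s,p_t)$ jointly would give the two-block update

$$a^{k+1}=(t^{k+1}-1)_+,\quad\lambda^{k+1}=\mathrm{Proj}_{[0,1]}(t^{k+1}),\quad b^{k+1}=(-t^{k+1})_+ .\tag{2.7}$$

By (2.2), however, the slack $b$ can fall by at most one per iteration. The multiplier can therefore remain at zero long after $t$ has become positive. The next section bounds the cost of this delay.

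## 3 Pixelwise estimates

### 3.1 A maximum principle for the flow step

Case (A) of the next lemma is a form of the comparison principle for total variation minimization; see [4].

**Lemma 2** *In each of the cases (A)–(D), for $k\ge1$,*

$$d^k(x)\le0\quad\Longrightarrow\quad d^k(x)-\Delta v^{k+1}(x)\le2.\tag{3.1}$$

*Proof* Write $d=d^k$, $\Delta p=\Delta p^{k+1}$ and $g=d-D\Delta p$.

(A) In (2.5), let $\hat p$ differ from $p^{k+1}$ only on the edge $j$, where it equals $p^k_j$. This gives $(D^Tg)_j\Delta p_j\ge0$. Let $U$ be the set of pixels where $g$ is largest. Whenever $(D^T\mathbf 1_U)_j\neq0$, it has the same strict sign as $(D^Tg)_j$. Hence $\langle\mathbf 1_U,D\Delta p\rangle\ge0$, and

$$|U|\max g\le\sum_{x\in U}d(x)\le2|U|.$$

(B) Projection onto an interval containing $p^k_j$ gives $\Delta p_j=\vartheta_j\tau(D^Td)_j$ with $\vartheta_j\in[0,1]$. Summing over the edges at $x$,

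$$g(x)=d(x)+\tau\sum_{j=\{x,x'\}}\vartheta_j\big(d(x')-d(x)\big).$$

This is a convex combination of values of $d$, because $\tau\deg(x)\le1$.

(C) Let $d(x)\le0$ and $M=2-d(x)\ge2$. Put $z=\tau D^Td$. Then $|z_j|\le\tau M$ on the edges at $x$, and $|z_j|\le3\tau$ on all edges. For each group $B$ of forward edges, firm nonexpansiveness of the projection gives

$$\|\Delta p_B-z_B/2\|\le\|z_B\|/2.$$

The group of $x$ therefore contributes at most $\sqrt r\,\|z_B\|\le r\tau M$ to $|D\Delta p(x)|$. Each of the at most $r$ other edges at $x$ contributes at most

$$\tfrac\tau2\Big(M+\sqrt{M^2+9(r-1)}\Big)\le2\tau M,$$

since $9(r-1)\le27\le8M^2$. Thus $|D\Delta p(x)|\le3r\tau M\le M$, and $g(x)\le2$.

(D) Here $|D\Delta p(x)|\le2$ by assumption. □

### 3.2 Two inequalities for the source and sink steps

Define the nonnegative quantities

$$\Phi^k=(1+a^k)b^k,\qquad \Psi^k=(1-\lambda^k)\,\mathbf 1_{\{a^k>0\}}.$$

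The update (2.7) would satisfy $(\hat\lambda-\lambda)y\le0$ for $\hat\lambda\in[0,1]$, and $\Delta\lambda\,\Delta y\ge0$. Both can fail for (2.1). The following telescoping inequalities replace them.

**Lemma 3** *In the cases (A)–(D), for $k\ge1$ and $\hat\lambda\in[0,1]^\Omega$,*

$$(\hat\lambda-\lambda^{k+1})\,y^{k+1}\le\hat\lambda\,(\Phi^k-\Phi^{k+1}),\tag{3.2}$$

$$(\Delta y^{k+1})^2+2\Delta\lambda^{k+1}\Delta y^{k+1}\ge\Psi^{k+1}-\Psi^k.\tag{3.3}$$

*Proof* Fix a pixel. Omit the index $k$ and denote the index $k+1$ by a prime. By (2.1),

$$a'>0\quad\Longrightarrow\quad\lambda'=(1-b)_+,\quad b'=(b-1)_+ .\tag{3.4}$$

Together with $\lambda'b'=0$, this gives

$$(1-\lambda')y'+\Phi'=a'(1-\lambda'+b')=a'b.$$

If $b>0$, then $\lambda=0$ and $d\le0$, so (2.6) and (3.1) give $a'\le a+1$. Hence $a'b\le\Phi$ in every case. Since $\lambda'y'=\lambda'a'\ge0$, we obtain

$$(\hat\lambda-\lambda')y'=\hat\lambda(1-\lambda')y'-(1-\hat\lambda)\lambda'y'\le\hat\lambda(\Phi-\Phi').$$

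For (3.3), put $\delta=\lambda'-\lambda$, $\eta=y'-y$ and $Q=\eta^2+2\delta\eta$. Always $Q\ge-\delta^2$. If $a'>0$, then $0\le\delta\le1$, by (3.4) and $\lambda b=0$. There are four cases.

1. If $a=a'=0$, then $\Psi=\Psi'=0$ and $\delta\eta=\lambda'b+\lambda b'\ge0$.
2. If $a=0<a'$, then $\Psi'=\min\{b,1\}$ and $\eta=a'+\Psi'$. For $b=0$, we have $Q\ge0=\Psi'$. For $b>0$, we have $\delta=1-\Psi'$, so $Q\ge\Psi'(2-\Psi')\ge\Psi'$.
3. If $a,a'>0$, then $Q\ge-\delta^2\ge-\delta=\Psi'-\Psi$.
4. Let $a>0=a'$. If $\delta\ge0$, then $Q\ge-\delta\ge-(1-\lambda)=-\Psi$. If $\delta<0$, then $\lambda>0$, so $b=0$ and $y>0\ge y'$. Hence $\eta<0$ and $Q\ge0$. □

## 4 Convergence

For $\hat\lambda\in[0,1]^\Omega$, $\hat p\in\mathcal P$ and $\hat v=v(\hat p)$, define

$$\begin{aligned}V_k={}&\tfrac12\|p^k-\hat p\|_G^2+\tfrac12\|\lambda^k-\hat\lambda\|^2+\langle\Delta\lambda^k,v^k-\hat v\rangle+\tfrac34\|\Delta\lambda^k\|^2\\&+\langle\hat\lambda,\Phi^k\rangle+\tfrac14\langle\mathbf 1,\Psi^k\rangle .\end{aligned}$$

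The form $\frac38\xi^2+\xi\delta+\frac34\delta^2$ is nonnegative, so (2.3) implies

$$V_k\ge\tfrac\kappa2\|p^k-\hat p\|_G^2+\tfrac12\|\lambda^k-\hat\lambda\|^2.\tag{4.1}$$

The constant $3/4$ in (2.3), and the use of consecutive iterates to reach it, come from the two-block theory [1,7]. The terms $\Phi$ and $\Psi$ account for the third block.

**Lemma 4** *In the cases (A)–(D), for $k\ge2$,*

$$V_{k-1}-V_k\ge\mathcal L(\lambda^k,\hat p)-\mathcal L(\hat\lambda,p^k)+\tfrac\kappa2\|\Delta p^k\|_G^2+\tfrac18\|2\Delta\lambda^{k-1}-\Delta v^k\|^2.\tag{4.2}$$

*Proof* Put $\delta=\Delta\lambda^k$, $\delta_-=\Delta\lambda^{k-1}$ and $e=\Delta v^k$. We have

$$\mathcal L(\lambda^k,\hat p)-\mathcal L(\hat\lambda,p^k)=\langle\lambda^k,\hat v-v^k\rangle+\langle\lambda^k-\hat\lambda,v^k\rangle .$$

Since $\lambda^k=d^{k-1}+\delta-\delta_-$, inequality (2.5) bounds the first term by

$$\begin{aligned}&\tfrac12\|p^{k-1}-\hat p\|_G^2-\tfrac12\|p^k-\hat p\|_G^2-\tfrac12\|\Delta p^k\|_G^2\\&\qquad+\langle\delta_-,v^{k-1}-\hat v\rangle-\langle\delta,v^k-\hat v\rangle+\langle\delta_-,e\rangle .\end{aligned}$$

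By (2.4) and (3.2), the second term is at most

$$\tfrac12\|\lambda^{k-1}-\hat\lambda\|^2-\tfrac12\|\lambda^k-\hat\lambda\|^2-\tfrac12\|\delta\|^2+\langle\hat\lambda,\Phi^{k-1}-\Phi^k\rangle .$$

By (2.3), $\frac12\|\Delta p^k\|_G^2\ge\frac\kappa2\|\Delta p^k\|_G^2+\frac38\|e\|^2$. The remaining terms are handled by the pixelwise identity

$$\tfrac38e^2-\delta_-e+\tfrac12\delta^2=\tfrac18(2\delta_--e)^2+\tfrac34(\delta^2-\delta_-^2)+\tfrac14\big[(\delta_--e)^2-\delta^2\big].$$

Equation (2.4) gives $\delta_--e=\Delta y^k+\delta$. The bracket is therefore at least $\Psi^k-\Psi^{k-1}$, by (3.3). Adding these estimates proves (4.2). □

**Theorem 1** *Assume one of (A)–(D), and run (1.3) from any starting point.*

1. *The sequences $\lambda^k$, $p_s^k$, $p_t^k$ and $Dp^k$ converge. The limit of $\lambda^k$ minimizes $E$, and every cluster point of $(p^k,p_s^k,p_t^k)$ solves (1.2). For the gradient step, $p^k$ also converges.*
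2. *After finitely many iterations, the source and sink steps coincide with the joint update (2.7).*
3. *The averages $\bar\lambda_N,\bar p_N$ of the iterates $k=2,\dots,N+1$, numbered as in Sect. 2.2, satisfy $E(\bar\lambda_N)-F(\bar p_N)\le C/N$. For $\beta=1$, one can take $C=\max_{\hat\lambda,\hat p}V_1$.*

*Proof* Sum (4.2), use $V_k\ge0$ and the affinity of $\mathcal L$ in each argument, and maximize over $(\hat\lambda,\hat p)$. This proves part 3.

If $(\hat\lambda,\hat p)$ is a saddle point, the difference of Lagrangians in (4.2) is nonnegative. Then $V_k$ is nonincreasing and the squares in (4.2) are summable. Using (2.3), we obtain

$$\|\Delta p^k\|_G\to0,\qquad\Delta v^k\to0,\qquad\Delta\lambda^k\to0.\tag{4.3}$$

Fix a pixel, and consider indices so large that $|\Delta v^{k+1}|\le1/2$.

- If $b^k=0$, then (2.1) is (2.7), and $a^{k+1}b^{k+1}=0$.
- If $b^k>0$, then $d^k\le0$, so (2.6) gives $a^{k+1}\le(a^k-\frac12)_+$.

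It follows that $a^kb^k$ vanishes after finitely many steps and stays zero. From then on, each step has $b^k=0$ or $a^{k+1}=0$. In both situations (2.1) equals (2.7), which proves part 2.

Let $(\lambda^\infty,p^\infty)$ be a cluster point of the bounded sequence $(\lambda^k,p^k)$, and put $v^\infty=v(p^\infty)$. By (4.3), we can pass to the limit in (2.5) and (2.7):

$$\langle\lambda^\infty,D(\hat p-p^\infty)\rangle\le0\quad\forall\hat p\in\mathcal P,\qquad\lambda^\infty=\mathrm{Proj}_{[0,1]}(\lambda^\infty-v^\infty).$$

Thus $(\lambda^\infty,p^\infty)$ is a saddle point, and $\lambda^\infty(v^\infty)_+=0$. Use this saddle point to define $V_k$.

By (2.7), for large $k$ we have $\Psi^k=0$ and $\Phi^k=b^k=(v^k+\Delta\lambda^k)_+$. Hence $V_k\to0$ along the subsequence, and by monotonicity along the whole sequence. Now (4.1) gives $\lambda^k\to\lambda^\infty$ and $\|p^k-p^\infty\|_G\to0$.

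Consequently $v^k\to v^\infty$, $a^k\to(-v^\infty)_+$ and $b^k\to(v^\infty)_+$. The limiting flows are feasible in (1.2) and have the optimal value $F(p^\infty)$. □

## 5 Counterexamples

### 5.1 The hypotheses of Theorem 1

**Proposition 1** *Each of the following changes allows a nonconstant periodic orbit.*

1. *The three blocks in (1.3) are updated simultaneously, as in D-ALM.*
2. *The gradient step has $\tau\|D\|^2\ge4/3$. This holds on any graph with an edge, for suitable graph capacities, and on any grid with an edge, for suitable isotropic capacities.*
3. *The step is exact, $D=I$, and $\mathcal P$ is allowed to be any polytope.*

Since $\|D\|^2\to4r$ on large grids, part 2 shows that $1/(3r)$ cannot be increased. Part 3 shows that two coordinate-separable blocks do not by themselves ensure convergence. Its proof uses all cyclic shifts of a periodic signal, a device also used in [9].

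*Proof* Take $C_s=C_t$ throughout.

*Part 1.* Start with $p=0\in\mathcal P$ and with the other variables constant over the graph. Then $Dp$ stays zero, and the simultaneous update is

$$a'=(\lambda+b-1)_+,\qquad b'=(a-\lambda)_+,\qquad\lambda'=\lambda-a'+b'.$$

It exchanges $(a,b,\lambda)=(0,1,1)$ and $(1,0,0)$.

*Part 2.* Let $DD^T\chi=\|D\|^2\chi$ with $\|\chi\|_\infty=1/2$. Set

$$\lambda^k=\tfrac12+(-1)^k\chi,\qquad p^k=-2(-1)^kD^T\chi/\|D\|^2,\qquad a^k=b^k=0.$$

These sequences satisfy (2.1), and

$$p^k+\tau D^Td^k=\big(\tfrac32\tau\|D\|^2-1\big)p^{k+1}.$$

Choose the intervals or balls centered at zero, with radii equal to the norms of the corresponding components of $p^0$. The factor above is at least one, so the projection returns $p^{k+1}$.

*Part 3.* Let $\omega=2\pi/T$, with $T$ a large integer. Any $T$-periodic scalar sequence $t^k$ determines a periodic solution of (2.1), with

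$$b^k=\max_{j\ge0}(-t^{k-j}-j)_+ .$$

For this solution, put $v^k=\lambda^{k-1}-t^k$ and

$$g^k=d^{k-1}-\Delta v^k=\lambda^{k-1}+\Delta t^k,\qquad R(j)=\sum_{k=1}^Tg^kv^{k+j}.$$

Take finitely many such sequences, and create one pixel for each cyclic shift of each of them. Let $\mathcal P$ be the convex hull of the resulting vectors $v^1,\dots,v^T$. The flow step holds exactly when the vector $g^k$ is normal to $\mathcal P$ at $v^k$. So it suffices that the sum of the functions $R$ is largest at $j=0$.

The first sequence is $t^k=A(1-\cos\omega k)-3T/4$, with $A=T^{3/2}$. It exceeds one except within $o(T)$ of the multiples of $T$. Apart from $o(T)$ indices, $\lambda^k$ is therefore zero on $[0,3T/4]$ and one on $[3T/4,T]$. Hence

$$\Lambda=\frac2T\sum_k\lambda^{k-1}e^{-\mathrm i\omega k}\quad\text{satisfies}\quad\mathrm{Re}\,\Lambda\to\frac1\pi .$$

Up to a constant independent of $j$,

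$$R(j)=\sum_k\lambda^k\lambda^{k+j}+\tfrac T2\mathrm{Re}(Ze^{\mathrm i\omega j}),\qquad Z=A\bar\Lambda+(e^{\mathrm i\omega}-1)(A^2+A\Lambda).$$

The first sum is largest at $j=0$, by Cauchy–Schwarz. Also $\mathrm{Re}\,Z\sim A/\pi$ and $\mathrm{Im}\,Z\sim\omega A^2$.

Add $M$ copies of $t^k=\frac12+\eta\cos\omega k$, where $0<\eta\le\frac12$. For these, $\lambda^k=t^k$, and together they add $M\eta^2(e^{-\mathrm i\omega}-1)$ to $Z$. Choose $M$ and $\eta$ to cancel $\mathrm{Im}\,Z$. The real part changes by $O(\omega^2A^2)=o(A)$, so it remains positive. The total is now largest at $j=0$. □

### 5.2 The Potts algorithm

Take two pixels joined by one edge, so that $Dq=(q,-q)$ and $\mathcal P=[-\alpha,\alpha]$. Since $D^TD=2$, the gradient step with $\tau=1/2$ is the exact step. By Theorem 1, algorithm (1.3) converges on this graph for every $\tau\in(0,2/3)$.

**Theorem 2** *For every $\beta>0$ and $\tau\in(0,2/3)$, there are a number of labels $n$, a capacity $\alpha>0$ common to all labels, and costs $\rho_i\ge0$ such that (1.4) has a periodic orbit on this graph along which $p_s^k$ and $u^k$ are nonconstant.*

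We prescribe a slow oscillation of the source flow and compute the response of several types of label. Some types form a weakly damped oscillator, and another type compensates for the damping. Brouwer's theorem then makes the balance exact, in the manner of rigorous harmonic balance arguments [2].

*Proof* **Step 1: reformulation.** Put $s=p_s$, $\sigma^k=2s^k-s^{k-1}$ and $\mu_i^k=u_i^k-\Delta s^k$. With $\beta=1$, algorithm (1.4) becomes

$$\begin{cases}q_i^{k+1}=\mathrm{Proj}_{[-\alpha,\alpha]}\big(q_i^k+\tau D^T(2\mu_i^k-\mu_i^{k-1}+\Delta\sigma^k)\big),\\ \mu_i^{k+1}=(\mu_i^k+\sigma^k-\rho_i-Dq_i^{k+1})_+,\end{cases}\tag{5.1}$$

$$\Delta s^k+\frac1n\sum_i\mu_i^k=\frac1n\mathbf 1.\tag{5.2}$$

Conversely, a periodic solution of (5.1)–(5.2) gives an orbit of (1.4), with $p_i$ defined by the second line of (1.4).

System (5.1) is positively homogeneous in $(q_i,\mu_i,\sigma,\rho_i,\alpha)$. It therefore suffices to make the left side of (5.2) a constant positive multiple of $\mathbf 1$. Adding one constant to all $\rho_i$, $p_i$ and $p_s$ then makes the costs nonnegative.

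Fix an integer $K\ge4$ with $\ell=\tau(K+1)-1>0$, and put $\alpha=10K$ and $\mathbf e=(-1,K)$. Let $T$ be a large multiple of four, and write

$$\omega=2\pi/T,\qquad \hat z(j)=\frac1T\sum_{k=1}^Tz^ke^{-\mathrm ij\omega k}.$$

We look for

$$\sigma^k=\mathbf e\cos\omega k+\xi^k,\qquad\xi\in\Xi .$$

Here $\Xi$ is the compact convex set of $T$-periodic sequences in $\mathbb R^2$ satisfying

$$\hat\xi(0)=0,\qquad\mathbf e^T\hat\xi(\pm1)=0,\qquad\max_k\|\Delta\xi^k\|\le\omega^{5/4}.$$

Then $\xi=o(1)$ and $\Delta\sigma=O(\omega)$, and $\sigma$ determines a unique periodic $s$. All estimates below are for $T\to\infty$ and are uniform on $\Xi$. We shall use the fact that

$$z^2-2(1-c)z+(1-c)\ \text{ has both roots in }|z|<1\quad\text{for }0<c<4/3.\tag{5.3}$$

**Step 2: labels with linear responses.** The following are periodic solutions of (5.1).

*Type $O$.* Take $\rho=(2\alpha,2\alpha)$, $\mu=0$ and $q^{k+1}=\tau D^T\sigma^k$.

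*Types $A_1$ and $A_2$.* For $A_1$, take $\rho=(-\alpha,2\alpha)$, $q=\alpha$ and $\mu=(m,0)$, where $\Delta m^{k+1}=\sigma^k(1)$. The sequence $m$ is periodic because $\sigma$ has mean zero. Any sufficiently large additive constant in $m$ makes (5.1) hold. Type $A_2$ is obtained by exchanging the pixels.

*Type $B$.* Take $\rho=0$ and $\mu=m\mathbf 1+\eta\,(1,-1)$, where $\Delta m^{k+1}=\frac12\mathbf 1^T\sigma^k$ and $m$ is large. Let $\eta$ be the periodic solution of

$$\eta^{k+1}-2(1-2\tau)\eta^k+(1-2\tau)\eta^{k-1}=(\tfrac12-\tau)D^T\Delta\sigma^k,$$

and put $q^{k+1}=\frac12D^T\sigma^k-\Delta\eta^{k+1}$. By (5.3), $\eta=O(\omega)$. Thus $|q|<\alpha$ and $\mu>0$, and substitution verifies (5.1).

**Step 3: labels with a nonlinear response.** Let $\vartheta$ range over a compact subset of $(0,\pi/2)$; the estimates are also uniform in $\vartheta$. *Type $W_\vartheta$* has

$$\rho=(h-\alpha,2\alpha),\qquad h=1+\ell(1+\cos\vartheta).$$

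We seek $\mu=(\nu,0)$. The equation at the second pixel holds because $\sigma(2)<\alpha$. Define

$$\begin{aligned}U^k&=h-\tau D^T\sigma^k=h+(\ell+1)\cos\omega k+o(1),\\ L^k&=\sigma^k(1)-\tau D^T\sigma^k=\ell\cos\omega k+o(1),\end{aligned}$$

and $\gamma^k=U^{k-1}-\alpha+q^k-\tau\nu^{k-1}$. As long as the bound $-\alpha$ is not reached, (5.1) reads

$$g^k=\min\{U^k,\gamma^k+2\tau\nu^k\},\quad\gamma^{k+1}=g^k-\tau\nu^k,\quad\nu^{k+1}=(\nu^k+L^k-g^k)_+,\tag{5.4}$$

with $q^{k+1}=\alpha-U^k+g^k$. Start at $k=-T/4$ with

$$\nu=0,\qquad\gamma=\gamma_*:=\min_kU^k=\ell\cos\vartheta+o(1).$$

For $-T/4\le k<T/4$, first omit $U^k$ from the minimum in (5.4). Then $\gamma^{k+1}=\gamma^k+\tau\nu^k$ and $\nu^{k+1}=(z^{k+1})_+$, where

$$z^{k+1}=(1-2\tau)\nu^k+L^k-\gamma^k.$$

The first value of $z$ is negative, and

$$z^{k+1}-z^k=(1-2\tau)\nu^k-(1-\tau)\nu^{k-1}+\Delta L^k.$$

Every run of positive values of $\nu$ therefore begins with a value $O(\omega)$. Within a run,

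$$\nu^{k+1}=2(1-\tau)\nu^k-(1-\tau)\nu^{k-1}+\Delta L^k.$$

By (5.3), $\nu=O(\omega)$ throughout.

It follows that $L^k-\gamma^k\le O(\omega)$, and that $|L^k-\gamma^k|=O(\omega)$ whenever $\nu^{k+1}>0$. Since $\gamma$ is nondecreasing and moves only when $\nu>0$,

$$\gamma^k=\max\Big\{\gamma_*,\max_{-T/4\le j\le k}L^j\Big\}+O(\omega).\tag{5.5}$$

On this half period, $\gamma^k\le\ell+o(1)$ and $U^k\ge\ell+1-o(1)$, so omitting $U^k$ was justified. At its end, $\nu=0$, because $L-\gamma=-\ell+o(1)$.

For $T/4\le k<3T/4$, we have $L^k\le o(1)<\gamma_*$. Thus $\nu$ stays zero and $\gamma^{k+1}=\min\{U^k,\gamma^k\}$. The minimum of $U$ is attained in this half period, so the state returns to $(\nu,\gamma)=(0,\gamma_*)$. The bound $-\alpha$ is never reached, since $g^k>0$ and $U^k<\alpha$.

We have constructed a periodic response $\nu_\vartheta$ that depends continuously on $(\vartheta,\xi)$. On the first half period, $\tau\nu^k=\Delta\gamma^{k+1}$. Summation by parts and (5.5) give

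$$\hat\nu_\vartheta(1)=\frac{\omega\ell}{2\pi\tau}\big(I(\vartheta)+o(1)\big),\qquad I(\vartheta)=\int_0^\vartheta e^{\mathrm i\theta}\sin\theta\,d\theta .\tag{5.6}$$

**Step 4: the proportions of the labels.** For $\boldsymbol\vartheta=(\vartheta_1,\vartheta_2)$, put $J(\boldsymbol\vartheta)=I(\vartheta_1)+I(\vartheta_2)$, and let $J_0=J(\pi/6,\pi/3)$. The Jacobian determinant of $J$ is $\sin\vartheta_1\sin\vartheta_2\sin(\vartheta_2-\vartheta_1)$. Hence $J$ maps a compact neighborhood of $(\pi/6,\pi/3)$ in $(0,\pi/2)^2$ homeomorphically onto a closed disc $\mathcal B$ centered at $J_0$.

Since $\mathrm{Re}\,J_0>0$, there are $c_1>0$ and $c_2\in\mathbb R$ such that

$$\frac{c_1\ell}{2\pi\tau}J_0=\frac{1+K^2}{2}(1+\mathrm ic_2).\tag{5.7}$$

The matrix

$$S=\mathrm{diag}(K+1-1/K,\ 1)+\mathbf 1\mathbf 1^T$$

has eigenvectors $\mathbf e$ and $(K,1)$, with eigenvalues $\Lambda_1=2-1/K$ and $\Lambda_2=K+2$. The ratio $\Lambda_2/\Lambda_1=K(K+2)/(2K-1)$ is not an integer, because $2K-1$ is coprime to $K$ and exceeds $K+2$.

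Choose positive rational numbers $w$ and $\epsilon$ with

$$w=c_1\omega+o(\omega),\qquad\epsilon\Lambda_1=\omega^2(1-c_2\omega)+o(\omega^3).$$

Use the label types in the following proportions, and let $n$ be a common denominator.

| Type | $A_1$ | $A_2$ | $B$ | $W_{\vartheta_1}$ | $W_{\vartheta_2}$ | $O$ |
|---|---|---|---|---|---|---|
| Proportion | $(K+1-1/K)\epsilon$ | $\epsilon$ | $2\epsilon$ | $w$ | $w$ | the rest |

The left side of (5.2) is constant in $k$ exactly when, for $0<|j|\le T/2$ and $\zeta=e^{-\mathrm ij\omega}$,

$$(1-\zeta)\Big[\frac1{2-\zeta}-\frac{\epsilon S}{|1-\zeta|^2}\Big]\hat\sigma(j)=-\hat f(j),\tag{5.8}$$

where

$$f=w(\nu_{\vartheta_1}+\nu_{\vartheta_2})\,(1,0)+2\epsilon\eta\,(1,-1)=O(\omega^2).$$

Here we used $\hat\sigma=(2-\zeta)\hat s$ and $\zeta/(1-\zeta)^2=-|1-\zeta|^{-2}$.

**Step 5: solving (5.8).** Decompose (5.8) along the eigenvectors of $S$. For a fixed $j$ and an eigenvalue $\Lambda$, the bracket tends to $1-\Lambda/(\Lambda_1j^2)$. This vanishes only for $\Lambda=\Lambda_1$ and $j=\pm1$, which we call the resonant components. For large $|j|$, the first term of the bracket has modulus at least $1/3$, while the second is $O(j^{-2})$. The bracket is therefore uniformly bounded away from zero on all nonresonant components.

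Given $(\boldsymbol\vartheta,\xi)$, compute $f$. Let $\xi'$ be the real sequence that solves the nonresonant equations and has zero mean and no resonant component. By Parseval's identity, the root mean square of $\Delta\xi'$ is $O(\omega^2)$. Hence

$$\max_k\|\Delta\xi'^k\|=O(\sqrt T\,\omega^2)=O(\omega^{3/2}),$$

so $\xi'\in\Xi$ for large $T$.

For $j=1$ and $\Lambda=\Lambda_1$, the coefficient on the left of (5.8) is $\omega^2(1+\mathrm ic_2)+o(\omega^2)$. Moreover, $\mathbf e^T\hat\sigma(1)=(1+K^2)/2$. By (5.6) and $\epsilon\eta=O(\omega^3)$,

$$-\mathbf e^T\hat f(1)=\omega^2\frac{c_1\ell}{2\pi\tau}\big(J(\boldsymbol\vartheta)+o(1)\big).$$

In view of (5.7), the resonant equation has the form

$$J(\boldsymbol\vartheta)=J_0+\mathcal E(\boldsymbol\vartheta,\xi),$$

where $\mathcal E$ is continuous and uniformly $o(1)$. The equation for $j=-1$ is its conjugate.

For large $T$, the map

$$\big(J(\boldsymbol\vartheta),\xi\big)\longmapsto\big(J_0+\mathcal E(\boldsymbol\vartheta,\xi),\ \xi'\big)$$

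is thus a continuous self-map of $\mathcal B\times\Xi$. By Brouwer's theorem it has a fixed point, and this point solves (5.8).

The left side of (5.2) is now a constant vector. Increasing the additive constants of types $A_1$ and $A_2$ makes its two entries equal and positive, as Step 1 requires. Finally, $s$ is nonconstant because $\hat\sigma(1)\neq0$, and so is $u_i=\Delta s$ for the labels of type $O$. □

## 6 Conclusions

The source–sink max-flow algorithm needs no correction step on finite graphs, nor on grids with the gradient steps in (B) and (C). It converges for every penalty and eventually coincides with a two-block method. The reason is the maximum principle of the flow step, which limits the error of updating the source and sink separately. The Potts algorithm has no such general guarantee. A guarantee for all instances and starting points requires a modified method, such as those of [11,13].

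Three questions are not settled here. For isotropic capacities with the exact flow step, Theorem 1 covers only the penalties in (D). We have not treated the undiscretized problem. Finally, Theorem 2 uses a large, unspecified number of labels and a constructed starting point, so it does not decide convergence of (1.4) for few labels or for a prescribed initialization.
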